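# The Critical Coulomb Friction Coefficient for Three-Dimensional Crack Problems with Nonpenetration Condition

Claude

*Autonomous unpublished manuscript*

The static problem for a three-dimensional linearly elastic solid with smooth interior cracks is studied under the nonpenetration condition and the unregularized Coulomb law. The elasticity tensor is smooth across the cracks and may have any anisotropy. It determines an explicit critical friction coefficient $F_c$. For Lipschitz friction coefficients below $F_c$, a solution exists for every load, and penalized solutions converge strongly along subsequences. The bound is sharp for stability: if it is exceeded at one point, weak limits of solutions with strongly convergent loads can violate the Coulomb law. Nevertheless, for every Lipschitz coefficient, however large, a solution exists for a dense set of loads. Finally, a smoothly loaded orthotropic body is constructed for which the problem has no solution. Its friction coefficient is discontinuous and takes two values, which may be arbitrarily close to $F_c$.

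*Keywords: cracks with nonpenetration; Coulomb friction; quasi-variational inequality; anisotropic elasticity; penalization; relaxation; nonexistence*

## 1. INTRODUCTION

This article is concerned with the solvability of crack problems in which the crack faces may touch and rub against each other. Without friction, the nonpenetration condition leads to a convex minimization problem [1]. Hintermüller, Kovtunenko, and Kunisch [2] treated it by penalization and semismooth Newton methods. They stressed that the contact pressure is a priori only an element of a dual space. They based their global convergence theory on a sign property of the problem reduced to the crack, namely that its matrix is close to an M-matrix. We show that a weaker sign property, the positivity of the leading kernel of the inverse reduced operator, governs the problem with friction.

With Coulomb friction there is no minimization principle, and the low regularity of the pressure becomes an obstacle to existence. The question goes back to Duvaut and Lions [3]. Existence under smallness conditions on the friction coefficient was proved by tangential difference quotients; see [4, 5], and [6] for cracks. In two dimensions, Ballard and Iurlano [7] obtained existence for all coefficients in isotropic bodies, and below a critical value in anisotropic ones. Above that value they gave an example of nonexistence for the simpler problem of steady sliding. Thresholds of this kind also occur for a single contact node [8]. We know of no published determination of the critical value for three-dimensional anisotropic solids, and of no published example of a coercive static Coulomb problem without solution.

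Reduced to the crack, the problem has the form

$$AU-T=q,\qquad (U,T)\in\mathcal Z. \tag{1}$$

Here $U$ is the jump of the displacement, $T$ is the contact force, $q$ represents the load, and $\mathcal Z$ is the set of pairs obeying nonpenetration and the Coulomb law with coefficient $F$. The operator $A$ is elliptic of order one. Let $G(x,\xi)$ be the inverse of its principal symbol and $\nu$ the normal to the crack, and let the index $\tau$ denote tangential parts. We define

$$F_c(x)=\inf_{\xi\ne0}\frac{\nu\cdot G(x,\xi)\nu}{|(G(x,\xi)\nu)_\tau|}\in(0,\infty]. \tag{2}$$

For smooth interior cracks, across which the elasticity tensor is smooth, we prove the following.

- If $F$ is Lipschitz and $F<F_c$, then (1) is solvable for every load. Solutions with convergent loads have strongly convergent subsequences. The coefficient need not vanish near the crack front (Theorem 2.1).
- If $F$ is Lipschitz and $F>F_c$ at one point, this compactness fails, and weak limits of solutions need not be solutions (Theorem 3.1).
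- For every Lipschitz $F\ge0$, the loads for which (1) is solvable are dense in the dual of the energy space (Theorem 3.2).
- For a particular orthotropic body and smooth load, (1) is solvable for all Borel coefficients with $\sup F<F_c$. It has no solution for a discontinuous coefficient with two values $F_0<F_c<F_1$. These three numbers can be prescribed (Theorem 4.1).

We do not decide whether every load admits a solution when a Lipschitz coefficient reaches or exceeds $F_c$, and we make no claim about uniqueness.

The starting point is a classical fact of anisotropic elasticity [9, 10]: on a two-dimensional surface, the kernel belonging to an even symbol of degree $-1$ is that symbol rotated by a right angle. Thus $F<F_c$ means that every point force in the friction cone opens the crack in all directions around it. We turn this positivity into compactness by comparing a potential with its local averages. Above $F_c$, forces can concentrate on thin stripes. This is a capacitary effect of the type found by Cioranescu and Murat [11], and we iterate it in the manner of Tartar's laminates [12]. A minimax argument shows that the stripes can always replace a force that violates positivity by one that respects it.

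Section 2 introduces the problem and its penalization and proves existence below $F_c$. Section 3 treats arbitrary coefficients. Section 4 contains the example without solution.

## 2. THE CRACK PROBLEM BELOW THE CRITICAL COEFFICIENT

### 2.1. Cracks with Nonpenetration and Coulomb Friction

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, and let $\Gamma_D\subset\partial\Omega$ have positive area. Let $\Sigma$ be the $C^\infty$ boundary of an open set compactly contained in $\Omega$, with unit normal $\nu$. The crack $\Gamma$ is a relatively open subset of $\Sigma$ with Lipschitz boundary. It may be disconnected, but $\bar\Gamma$ contains no component of $\Sigma$. We set $\Omega_C=\Omega\setminus\bar\Gamma$ and

$$H(\Omega_C)=\{u\in H^1(\Omega_C)^3:u=0\text{ on }\Gamma_D\},\qquad a(u,v)=\int_{\Omega_C}\sigma_{ij}(u)\varepsilon_{ij}(v)\,dx,$$

where $\varepsilon(u)$ is the linear strain and $\sigma_{ij}(u)=c_{ijkl}\varepsilon_{kl}(u)$. The tensor $c$ has the usual symmetries and is bounded, measurable, and uniformly positive definite. It is of class $C^\infty$ in a neighborhood of $\Sigma$. By Korn's inequality, $a$ is coercive.

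Let $X_0=H^{1/2}_{00}(\Gamma)$ consist of the functions in $H^{1/2}(\Sigma)$ vanishing outside $\Gamma$, with

$$\|\varphi\|^2=\|\varphi\|_{L^2}^2+[\varphi]_\Sigma^2,\qquad [\varphi]_E^2=\int_E\int_E\frac{|\varphi(x)-\varphi(y)|^2}{|x-y|^3}\,ds_x\,ds_y.$$

Put $X=X_0^3$, and denote dual norms by $\|\cdot\|_*$. The jump $[\![u]\!]$, that is, the trace from the side into which $\nu$ points minus the other trace, maps $H(\Omega_C)$ onto $X$. We write $U=U_\nu\nu+U_\tau$ and $\varphi^-=\max(-\varphi,0)$. The maps $U\mapsto|U_\tau|$ and $U\mapsto U_\nu^-$ are continuous from $X$ to $X_0$.

We use the following facts [13, Sections 2.1 and 2.2]. A nonnegative $\lambda\in X_0^*$ is a Radon measure on $\Gamma$. Every $\varphi\in X_0$, identified with its quasi-continuous representative, is $\lambda$-integrable, and $\langle\lambda,\varphi\rangle=\int\varphi\,d\lambda$. Inequalities between such functions that hold almost everywhere also hold $\lambda$-almost everywhere. Since $\||V|\|\le\|V\|$, every bounded Borel field $b$ satisfies

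$$\|b\lambda\|_*\le\sup|b|\,\|\lambda\|_*. \tag{3}$$

Let $F\ge0$ be a bounded Borel function on $\Gamma$. For a tangent vector $w$ at $x$ put

$$\mathcal C(x,w)=\{f\text{ tangent at }x:\ |f|\le F(x),\ f\cdot w=-F(x)|w|\}.$$

We say that $(U,T)\in X\times X^*$ belongs to $\mathcal Z$ if $U_\nu\ge0$ and there are $0\le\lambda\in X_0^*$ and a Borel field $f$ such that

$$T=(\nu+f)\lambda,\qquad U_\nu=0\ \text{ and }\ f\in\mathcal C(x,U_\tau)\quad\lambda\text{-a.e.} \tag{4}$$

Given a load $\ell\in H(\Omega_C)^*$, the crack problem is to find $u\in H(\Omega_C)$ and $T\in X^*$ with

$$a(u,v)-\langle T,[\![v]\!]\rangle=\langle\ell,v\rangle\quad\text{for all }v\in H(\Omega_C),\qquad([\![u]\!],T)\in\mathcal Z. \tag{P}$$

By the Radon–Nikodym theorem, $(U,T)\in\mathcal Z$ is equivalent to the following conditions, where $\lambda=T_\nu$:

$$U_\nu\ge0,\qquad\lambda\ge0,\qquad\langle\lambda,U_\nu\rangle=0, \tag{5a}$$

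$$\langle T,V_\tau\rangle+\langle F\lambda,|V_\tau|\rangle\ge0\quad\text{for all }V\in X,\text{ with equality for }V=U. \tag{5b}$$

Thus (P) is the usual quasi-variational inequality of static friction. **In Sections 2 and 3 we assume that $F$ is Lipschitz.** Then (5) shows that $\mathcal Z$ is strongly closed.

### 2.2. The Reduced Problem

For $U\in X$ let $\mathcal EU\in H(\Omega_C)$ be the field of least energy with jump $U$. Define

$$\langle AU,V\rangle=a(\mathcal EU,\mathcal EV),\qquad\langle q,V\rangle=\langle\ell,\mathcal EV\rangle.$$

The operator $A:X\to X^*$ is bounded, symmetric, and coercive. If $u_0$ is the equilibrium of the uncracked body under $\ell$, the substitution $u=u_0+\mathcal EU$ transforms (P) into (1). Adding $q'\in X^*$ to $q$ amounts to adding the crack face load $v\mapsto\langle q',[\![v]\!]\rangle$ to $\ell$, so we also call $q$ the load. Coercivity gives

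$$\|U\|+\|T\|_*\le C\|AU-T\|_*\qquad\text{whenever }\langle T,U\rangle\le0, \tag{6}$$

in particular on $\mathcal Z$.

The Dirichlet-to-Neumann maps $N^\pm$ of the two sides of $\Sigma$ are classical elliptic pseudodifferential operators of order one. Their principal symbols are those of the half-space problems with frozen coefficients; see [14, Chapter XX] and [15]. Minimizing over one of the two traces shows that $A$ is the restriction to $\Gamma$ of

$$A_\Sigma=N^+(N^++N^-)^{-1}N^-.$$

Hence $A_\Sigma$ is classical and elliptic of order one. Its principal symbol is the Hermitian positive definite matrix $B(x,\xi)$ given by

$$\bar Z\cdot B(x,\xi)Z=\min\Big\{\int_{\mathbb R\setminus\{0\}}c_{ijkl}(x)\,e_{kl}\,\bar e_{ij}\,ds:\ e=\operatorname{sym}(i\xi\otimes z+\nu\otimes z'),\ z(0+)-z(0-)=Z\Big\}, \tag{7}$$

where $z\in H^1(\mathbb R\setminus\{0\};\mathbb C^3)$. Complex conjugation gives $B(x,-\xi)=\overline{B(x,\xi)}$. The substitution $z(s)\mapsto-z(-s)$ gives $B(x,-\xi)=B(x,\xi)$. Therefore $G=B^{-1}$ is real, symmetric, positive definite, and even and homogeneous of degree $-1$ in $\xi$. This is the matrix in (2).

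**Remark 2.1.** If the tangent plane at $x$ is a plane of elastic symmetry, then $G$ commutes with the reflection in that plane. In this case $(G\nu)_\tau=0$ and $F_c(x)=\infty$. Finite thresholds thus require cracks that are not aligned with a symmetry plane of the material.

We shall use the formula

$$\frac1{(2\pi)^2}\int_{\mathbb R^2}e^{iy\cdot\eta}g(\eta)\,d\eta=\frac1{2\pi}g(y^\perp),\qquad y^\perp=(-y_2,y_1), \tag{8}$$

valid if $g$ is smooth away from zero, even, and homogeneous of degree $-1$; compare [9, 10]. Indeed, in polar coordinates the left-hand side is $(2\pi)^{-2}\int_{|e|=1}g(e)\,\pi\delta(e\cdot y)\,de$.

### 2.3. Penalized Problems

We penalize the constraint as in [2]. For later use we allow a general friction law. Let $\mathcal N(x,w)$ be nonempty, convex, uniformly bounded sets of tangent vectors. Assume that $\mathcal N$ has closed graph and that $f\cdot w\le0$ for all $f\in\mathcal N(x,w)$. The Coulomb law $\mathcal C$ is an example. For $\gamma>0$ consider

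$$AU-T=q,\qquad T=(\nu+f)\lambda,\qquad\lambda=\gamma U_\nu^-,\qquad f\in\mathcal N(x,U_\tau)\quad\lambda\text{-a.e.} \tag{$P_\gamma$}$$

**Proposition 2.1.** *Problem $(P_\gamma)$ has a solution for every $q\in X^*$. Every solution satisfies* (6) *and* $\gamma\|U_\nu^-\|_{L^2}^2\le C\|q\|_*^2$.

**Proof.** For $U\in L^2(\Gamma)^3$ let $\mathcal T(U)$ be the set of measurable selections of $\gamma U_\nu^-(\nu+\mathcal N(x,U_\tau))$. It is nonempty and convex, and its elements are bounded pointwise by $C\gamma|U|$. By Mazur's lemma, the graph of $\mathcal T$ is closed under strong convergence of $U$ and weak convergence of $T$ in $L^2$.

Consequently $U\mapsto A^{-1}(q+\mathcal T(U))$ is an upper semicontinuous map on $L^2$ with compact convex values, and it takes bounded sets to precompact sets. If $U=\theta A^{-1}(q+T)$ with $T\in\mathcal T(U)$ and $0<\theta\le1$, then

$$\langle AU,U\rangle+\theta\gamma\|U_\nu^-\|^2_{L^2}\le\theta\langle q,U\rangle.$$

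The Leray–Schauder alternative for such maps [16] yields a fixed point. The estimates follow with $\theta=1$. ∎

### 2.4. Compactness and Existence

**Proposition 2.2.** *Let $AU_n-T_n=q_n\to q$ in $X^*$, where $T_n=(\nu+f_n)\lambda_n$ with $0\le\lambda_n\in X_0^*$ and uniformly bounded tangential Borel fields $f_n$. Assume that*

(i) *$f_n\cdot U_n\le0$ holds $\lambda_n$-a.e.;*

(ii) *for each $n$, either $U_{n\nu}\ge0$ with equality $\lambda_n$-a.e., or $\lambda_n=\gamma_nU_{n\nu}^-$ for some $\gamma_n>0$;*

(iii) *for each compact $K\subset\Gamma$ there is $\delta>0$ such that $\nu\cdot G(x,\xi)(\nu+f_n(x))\ge\delta|\xi|^{-1}$ for all $x\in K$, $\xi\ne0$, and $n$.*

*Then a subsequence of $(U_n,T_n)$ converges strongly in $X\times X^*$.*

**Proof.** By (i) and (ii),

$$(\nu+f_n)\cdot U_n\le0\qquad\lambda_n\text{-a.e.} \tag{9}$$

In view of (6) we may assume $(U_n,T_n)\rightharpoonup(U,T)$, where $AU-T=q$.

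*Step 1: The opening is a positive potential.* Let $\chi\ge0$ and $\chi_1$ be smooth and compactly supported in a chart of $\Gamma$, with $\chi_1=1$ near $\operatorname{supp}\chi$. We have

$$A_\Sigma(\chi U_n)=\chi T_n+\chi q_n+[A_\Sigma,\chi]U_n.$$

The commutator has order zero, so the last two terms are precompact in $H^{-1/2}$. We apply a parametrix of $A_\Sigma$ and take the normal component. Operators of order $-2$ are compact from $H^{-1/2}(\Sigma)$ to $H^{1/2}(\Sigma)$. We may therefore replace the resulting operator by any other with the principal symbol $\nu^\top G$. Using (8), with the coefficients evaluated at the source point, we obtain in coordinates

$$v_n(y):=\chi U_{n\nu}(y)=\chi_1(y)\int k_n(z,y-z)\,d\mu_n(z)+g_n(y). \tag{10}$$

Here $(g_n)$ is precompact in $H^{1/2}(\mathbb R^2)$, the measure $\mu_n$ is $\chi\lambda_n$ divided by the area density of the chart, and

$$k_n(z,h)=\frac1{2\pi}\,\nu(z)\cdot G(z,h^\perp)\big(\nu(z)+f_n(z)\big).$$

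By (iii), with positive constants independent of $n$ and $z\in\operatorname{supp}\chi$,

$$\frac{c_0}{|h|}\le k_n(z,h)\le\frac C{|h|},\qquad|\nabla_hk_n(z,h)|\le\frac C{|h|^2}. \tag{11}$$

The measures $\mu_n$ have a common compact support and are bounded in $H^{-1/2}$. Hence their masses are bounded, and

$$\iint\frac{d\mu_n(y)\,d\mu_n(z)}{|y-z|}\le C. \tag{12}$$

*Step 2: Comparison with averages.* Let $P_r$ denote averaging over discs of radius $r$. We claim that

$$\int(v_n-P_rv_n)\,d\mu_n\le0. \tag{13}$$

In the first case of (ii) this is immediate. In the second case $d\mu_n=\gamma_nv_n^-\,dy$. The integral is then at most $\gamma_n\big((P_rv_n^-,v_n^-)_{L^2}-\|v_n^-\|^2_{L^2}\big)$, which is nonpositive because $P_r$ is a contraction on $L^2$.

Take $r$ so small that $\chi_1=1$ within distance $r$ of $\operatorname{supp}\chi$. The integral in (13) is the limit of $\int(P_\epsilon v_n-P_rv_n)\,d\mu_n$ as $\epsilon\to0$. We insert (10) and apply Fatou's lemma to the positive kernels $P_\epsilon k_n$, where the average acts on $h$. This gives

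$$\iint(k_n-P_rk_n)(z,y-z)\,d\mu_n(z)\,d\mu_n(y)\le\omega(r):=C\sup_m\|g_m-P_rg_m\|_{H^{1/2}}.$$

By precompactness, $\omega(r)\to0$ as $r\to0$. From (11) we have $P_rk_n\le C/r$ for $|h|\le2r$, and $|k_n-P_rk_n|\le Cr/|h|^2$ for $|h|>2r$. Thus

$$c_0E_n(r)\le C\iint\frac{r\,d\mu_n(y)\,d\mu_n(z)}{(r+|y-z|)^2}+\omega(r),\qquad E_n(r):=\iint_{|y-z|\le r}\frac{d\mu_n(y)\,d\mu_n(z)}{|y-z|}.$$

Integrate over $\rho^2<r<\rho$ with respect to $dr/r$. Since $E_n$ is nondecreasing and $\int_0^\infty(r+s)^{-2}dr=1/s$, estimate (12) yields

$$c_0\sup_nE_n(\rho^2)\le\frac C{\log(1/\rho)}+\sup_{r\le\rho}\omega(r)\longrightarrow0\qquad\text{as }\rho\to0. \tag{14}$$

*Step 3: Interior compactness.* The kernel $e^{-R|h|}/(2\pi|h|)$ has the Fourier transform $(R^2+|\eta|^2)^{-1/2}$. The variation of $\chi T_n$ is bounded by $C\mu_n$. Therefore

$$\int_{|\eta|>R}\frac{|\widehat{\chi T_n}|^2}{|\eta|}\,d\eta\le C\iint\frac{e^{-R|y-z|}}{|y-z|}\,d\mu_n(y)\,d\mu_n(z)\le C\big(E_n(r)+e^{-Rr}\big).$$

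With $r=R^{-1/2}$, the right-hand side tends to zero as $R\to\infty$, uniformly in $n$, by (14). Hence $\chi T_n\to\chi T$ strongly. By a partition of unity, this holds for every $\chi\in C_c^\infty(\Gamma)$.

*Step 4: The crack front.* Choose $\chi_k\in C_c^\infty(\Gamma)$ with $0\le\chi_k\le1$ and $|\nabla\chi_k|\le Ck$, equal to one at distance more than $2/k$ from $\partial\Gamma$. Since $\int|U|^2/\operatorname{dist}(\cdot,\partial\Gamma)<\infty$ for $U\in X$, the functions $\chi_kU$ are bounded in $X$. They therefore converge weakly to $U$. By (9) and Step 3,

$$\limsup_n\langle T_n,U_n\rangle\le\lim_n\langle\chi_kT_n,U_n\rangle=\langle T,\chi_kU\rangle.$$

Letting $k\to\infty$, we find $\limsup_n\langle AU_n,U_n\rangle\le\langle q+T,U\rangle=\langle AU,U\rangle$. So $U_n\to U$ strongly, and then $T_n=AU_n-q_n\to T$ strongly. ∎

**Theorem 2.1.** *Let $F$ be Lipschitz with $0\le F(x)<F_c(x)$ for all $x\in\Gamma$. Then* (P) *has a solution for every $\ell\in H(\Omega_C)^*$.*

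*Moreover, let $q_n\to q$ in $X^*$. Suppose that the pairs $(U_n,T_n)$ solve* (1) *with loads $q_n$, or that they solve $(P_{\gamma_n})$ with loads $q_n$, $\mathcal N=\mathcal C$, and $\gamma_n\to\infty$. Then a subsequence converges strongly in $X\times X^*$ to a solution of* (1). *In particular, the solution set of* (P) *is compact.*

**Proof.** If $|f|\le F(x)$, the symmetry of $G$ gives

$$\nu\cdot G(\nu+f)\ge\nu\cdot G\nu-F|(G\nu)_\tau|>0.$$

The middle expression is continuous in $(x,\xi)$ and homogeneous of degree $-1$ in $\xi$. Thus Proposition 2.2 applies, and a subsequence converges strongly to some $(U,T)$.

For solutions of (1), the limit lies in the closed set $\mathcal Z$. Penalized solutions satisfy (5b), $\lambda_n\ge0$, and $\langle\lambda_n,U_{n\nu}\rangle\le0$, and these relations pass to the limit. Proposition 2.1 gives $U_\nu\ge0$, so (5a) holds as well. The same proposition supplies penalized solutions for every load, which proves existence. ∎

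## 3. THE CRACK PROBLEM FOR ARBITRARY COEFFICIENTS

### 3.1. The Relaxed Friction Law

A force of direction $\nu+f$ that is concentrated on thin stripes with normal $\xi$ displaces the stripes, relative to their surroundings, by a multiple of $G(x,\xi)(\nu+f)$. The Coulomb law has to hold only on the stripes. This suggests the following definition.

Let $\mathcal G(x)$ be the convex hull of $\{G(x,\xi):|\xi|=1\}$. It is a compact set of uniformly positive definite matrices. For a tangent vector $w$, let $\mathcal R_0(x,w)$ be the set of tangent vectors $f$ for which there are $s\ge0$ and $M\in\mathcal G(x)$ such that

$$W:=w+sM(\nu+f)\ \text{ is tangential, and }\ f\in\mathcal C(x,W). \tag{15}$$

The relaxed law is

$$\mathcal R(x,w)=\{f\in\operatorname{conv}\mathcal R_0(x,w):\ \nu\cdot G(x,\xi)(\nu+f)\ge0\text{ for all }\xi\ne0\}.$$

**Proposition 3.1.** *The sets $\mathcal R(x,w)$ are nonempty and convex, and $\mathcal R$ has closed graph. Every $f\in\mathcal R(x,w)$ satisfies $|f|\le F(x)$ and $f\cdot w\le0$.*

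**Proof.** Multiplying (15) by $\nu+f$ gives

$$f\cdot w+s\,(\nu+f)\cdot M(\nu+f)=-F|W|\le0. \tag{16}$$

Hence $f\cdot w\le0$ and $s\le C|w|$. The bound on $s$ shows that $\mathcal R_0$ has closed graph. By Carathéodory's theorem, so do $\operatorname{conv}\mathcal R_0$ and $\mathcal R$.

It remains to prove nonemptiness. The function $\kappa(M,f)=\nu\cdot M(\nu+f)$ is affine in each variable on the product of the compact convex sets $\mathcal G(x)$ and $\operatorname{conv}\mathcal R_0(x,w)$. By the minimax theorem, it suffices to find, for each $M\in\mathcal G(x)$, some $f\in\mathcal R_0(x,w)$ with $\kappa(M,f)\ge0$.

Fix $M$ and a large number $s_0$. Kakutani's theorem provides $f$ with $|f|\le F$ and $s\in[0,s_0]$ such that

$$f\in\mathcal C\big(x,w+s(M(\nu+f))_\tau\big),\qquad s\text{ minimizes }s'\mapsto s'\kappa(M,f)\text{ on }[0,s_0].$$

If $\kappa(M,f)<0$, then $s=s_0$, and

$$0\ge f\cdot\big(w+s_0M(\nu+f)\big)=f\cdot w+s_0\big((\nu+f)\cdot M(\nu+f)-\kappa(M,f)\big)\ge-F|w|+c_1s_0$$

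with a fixed $c_1>0$. This is impossible for large $s_0$. Thus $\kappa(M,f)\ge0$ and $s\kappa(M,f)=0$. The latter identity says that $W$ is tangential, so (15) holds. ∎

### 3.2. Contact on Thin Stripes

**Proposition 3.2.** *Let $O$ be open and compactly contained in a chart of $\Gamma$. Let $\xi\ne0$ be a covector that is constant in the chart, let $Z$ be a smooth vector field there, and put $b(y)=B(y,\xi)Z(y)$.*

*Given $0\le\mu\in C_c^\infty(O)$ and $\eta>0$, there are $\phi\in X_0\cap C_c(O)$ and $0\le\tilde\mu\in C_c^\infty(O)$ such that $0\le\phi\le1$, $\phi=1$ near $\operatorname{supp}\tilde\mu$, and*

$$\|\phi\|_{L^2}\le\eta,\qquad\int\tilde\mu\le2\int\mu,\qquad\|A(\phi Z)-(\tilde\mu-\mu)b\|_*\le\eta.$$

**Proof.** *Step 1: A periodic profile.* Fix $p>0$, put $a_n=1/\cosh(n/p)$, and define

$$h_n(s)=1-\frac pn\operatorname{arcosh}\max\Big(1,\frac{|\sin ns|}{a_n}\Big),\qquad\rho_n(s)=\frac{|\cos ns|}{\sqrt{a_n^2-\sin^2ns}}\,\mathbf 1_{\{|\sin ns|<a_n\}}.$$

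Then $0\le h_n\le1$, and $h_n=1$ on the support of $\rho_n$. The function $\rho_n$ belongs to $L^{3/2}_{\rm loc}$ and has mean one. The mean of $h_n^2$ tends to zero, by dominated convergence in the variable $ns$.

The nonnegative function $\operatorname{Re}\operatorname{arcosh}(\sin z/a_n)$ is harmonic in the upper half-plane and differs from $\operatorname{Im}z$ by a bounded function. Its vertical derivative at the real point $z=ns$ is $\rho_n(s)$. With $|D|=(-d^2/ds^2)^{1/2}$, it follows that

$$|D|h_n=p(\rho_n-1). \tag{17}$$

Write $h_n=\sum_kc_{nk}e^{2inks}$. The mean of $h_n|D|h_n$ is at most $p$. Hence

$$\sum_k|c_{nk}|^2\to0,\qquad\sum_k|2nk|\,|c_{nk}|^2\le p. \tag{18}$$

From now on $h_n$ and $\rho_n$ are evaluated at $s=\xi\cdot y$.

*Step 2: Localization.* For $\zeta\in C_c^\infty(O)$ we claim that

$$A(\zeta h_nZ)-p\,\zeta(\rho_n-1)b\to0\quad\text{in }X^*, \tag{19}$$

$$\limsup_n\|\zeta(\rho_n-1)b\|_*\le C\|\zeta\|_{L^2}, \tag{20}$$

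where $C$ does not depend on $\zeta$.

Let $\chi_1$ be a cutoff in the chart that equals one near $\bar O$. Since $B$ is even and homogeneous,

$$\chi_1A_\Sigma(\zeta Ze^{it\xi\cdot y})=e^{it\xi\cdot y}(|t|\,\zeta b+r_t),\qquad t\in\mathbb R.$$

The functions $r_t$ have a common compact support and are bounded, with all derivatives, uniformly in $t$. Integration by parts and Schur's test bound the $L^2$ norm of $\sum_kc_{nk}r_{2nk}e^{2ink\xi\cdot y}$ by a constant times $(\sum_k|c_{nk}|^2)^{1/2}$. The operator $(1-\chi_1)A_\Sigma\zeta$ is smoothing. Thus (17) and (18) imply (19).

Next consider the functions $|2nk|^{1/2}\zeta e^{2ink\xi\cdot y}$ with $k\ne0$. Since $\hat\zeta$ decreases rapidly, the off-diagonal entries of their Gram matrix in $H^{-1/2}(\mathbb R^2)$ are $O((n|k-l|)^{-2})$. The diagonal entries tend to $|\xi|^{-1}\|\zeta\|_{L^2}^2$, uniformly in $k$. Together with (17) and (18), this gives (20).

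*Step 3: Conclusion.* Approximate $\mu$ from below in $L^2$ by a finite sum $\sum_ip_i\mathbf 1_{Q_i}$, with $p_i>0$ and disjoint open squares $Q_i\subset O$. Choose $\zeta_i',\zeta_i\in C_c^\infty(Q_i;[0,1])$, both close to $\mathbf 1_{Q_i}$ in $L^2$, with $\zeta_i=1$ near $\operatorname{supp}\zeta_i'$. Using the profiles $h_n^i,\rho_n^i$ belonging to $p_i$, set

$$\phi_n=\sum_i\zeta_ih_n^i,\qquad\mu_n=\sum_ip_i\zeta_i'\rho_n^i.$$

By (19),

$$A(\phi_nZ)-(\mu_n-\mu)b=\Big(\mu-\sum_ip_i\zeta_i'\Big)b+\sum_ip_i(\zeta_i-\zeta_i')(\rho_n^i-1)b+o(1).$$

We choose first the squares, then the cutoffs, and finally $n$. By (20), the right-hand side can be made smaller than $\eta/2$ in $X^*$. For large $n$ we also have $\|\phi_n\|_{L^2}\le\eta$ and $\int\mu_n\le2\int\mu$.

The function $\mu_n\in L^{3/2}$ vanishes almost everywhere outside the interior of $\{\phi_n=1\}$. Since $L^{3/2}\subset H^{-1/2}$ in two dimensions, we can approximate it by a smooth nonnegative $\tilde\mu$ of the same mass, compactly supported in that interior. ∎

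Call $(U,T)\in X\times L^2(\Gamma)^3$ a *relaxed pair* if $U_\nu\ge0$, $T=(\nu+f)\lambda$ with $\lambda\ge0$, and

$$U_\nu=0,\qquad f\in\operatorname{conv}\mathcal R_0(x,U_\tau)\qquad\text{a.e. on }\{\lambda>0\}. \tag{21}$$

**Proposition 3.3.** *For every relaxed pair $(U,T)$ there are $(U_n,T_n)\in\mathcal Z$ such that $U_n\rightharpoonup U$ in $X$ and $AU_n-T_n\to AU-T$ strongly in $X^*$.*

**Proof.** Fix a small $\epsilon>0$. The constants below may depend on $(U,T)$, but not on $\epsilon$.

*Step 1: Freezing the displacement.* Almost every $x$ with $\lambda(x)>0$ satisfies (21), is an $L^2$-Lebesgue point of $T$, and has

$$\int_\Sigma\frac{|U(y)-U(x)|^2}{|y-x|^{3}}\,ds_y<\infty.$$

Vitali's theorem therefore gives finitely many disjoint geodesic discs $D_j\Subset\Gamma$, centered at such points $x_j$ and with radii $r_j\le\epsilon$, such that $\int_{\Gamma\setminus\bigcup D_j}|T|^2\le\epsilon$ and

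$$r_j^{-3}\int_{D_j}|U-U(x_j)|^2+r_j|U(x_j)|^2+r_j^{-2}\int_{D_j}|T-T(x_j)|^2\le\epsilon. \tag{22}$$

For $y\in D_j$ let $R_j(y)$ be the smallest rotation taking $\nu(x_j)$ to $\nu(y)$. Choose cutoffs $0\le\zeta_j\le1$, supported in $\frac12D_j$ and equal to one on $\frac14D_j$, with $|\nabla\zeta_j|\le C/r_j$. Put

$$U'=U+\sum_j\zeta_jd_j,\qquad d_j=R_jU(x_j)-U.$$

Then $U'_\nu=(1-\sum_j\zeta_j)U_\nu\ge0$. In the seminorm of $U'-U$, we separate the pairs of points lying in a common disc from all other pairs. With (22) this yields

$$\|U'-U\|^2\le C\sum_j\big([d_j]^2_{D_j}+r_j^{-1}\|d_j\|^2_{L^2(D_j)}\big)\le C\epsilon+C\iint_{|x-y|<2\epsilon}\frac{|U(x)-U(y)|^2}{|x-y|^3}.$$

So $U'\to U$ in $X$ as $\epsilon\to0$.

*Step 2: Splitting the force.* Write $f(x_j)=\sum_{i=1}^3\theta_{ji}f_{ji}$ as a convex combination of elements of $\mathcal R_0(x_j,U(x_j))$. Take three disjoint discs $O_{ji}\subset\frac14D_j$ of radius $r_j/20$. Choose $\mu_{ji}\in C_c^\infty(O_{ji})$ with

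$$0\le\mu_{ji}\le C\lambda(x_j),\qquad\int\mu_{ji}=\theta_{ji}\lambda(x_j)|D_j|.$$

We abbreviate $l=(j,i)$, $x_l=x_j$, $R_l=R_j$, and $t_l=\nu(x_l)+f_l$. Set

$$T'=\sum_l\mu_lR_lt_l.$$

By (22), $\sum_l\mu_l$ and $T'$ are bounded in $L^2$. Testing with Lipschitz functions shows that $T'\rightharpoonup T$ in $L^2$ as $\epsilon\to0$. Hence $T'\to T$ in $X^*$. Since $|U'|=|U(x_l)|$ on $O_l$, we also have

$$\sum_l|U(x_l)|\int\mu_l=\int|U'|\sum_l\mu_l\le C. \tag{23}$$

*Step 3: Three generations of stripes.* Let $s_l$, $M_l$, $W_l$ correspond to $f_l$ by (15). If $s_l=0$, no stripes are needed, and in the formulas below we take $Z_{lm}=0$, $\phi_{lm}=0$, and $\mu_{lm}=\mu_l$. Otherwise, Carathéodory's theorem for cones in $\mathbb R^3$ and the homogeneity of $G$ give

$$W_l-U(x_l)=\sum_{m=1}^3Z_{lm},\qquad Z_{lm}=G(x_l,\xi_{lm})t_l.$$

(If fewer than three terms occur, split one of them.) The normal components of the $Z_{lm}$ sum to zero. We put the nonnegative ones first, so that all their partial sums are nonnegative. Moreover, $|Z_{lm}|\le C\,t_l\cdot Z_{lm}$, so (16) gives

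$$|Z_{lm}|\le C|U(x_l)|. \tag{24}$$

Extend $\xi_{lm}$ as a constant covector in normal coordinates at $x_l$, and put $b_{lm}(y)=B(y,\xi_{lm})R_l(y)Z_{lm}$. For $s_l>0$ this expression is homogeneous of degree zero in $\xi_{lm}$ and equals $t_l$ at $x_l$. Hence

$$|b_{lm}-R_lt_l|\le C\epsilon\qquad\text{on }O_l. \tag{25}$$

Start with $\mu_{l0}=\mu_l$. For $m=1,2,3$, apply Proposition 3.2 to $\mu_{l,m-1}$, $\xi_{lm}$, and $R_lZ_{lm}$, obtaining $\phi_{lm}$ and $\mu_{lm}$. As the open set we use $O_l$ for $m=1$, and the interior of $\{\phi_{l,m-1}=1\}$ afterwards. With sufficiently small tolerances, the fields $\Psi_m=\sum_l\phi_{lm}R_lZ_{lm}$ satisfy

$$\|\Psi_m\|_{L^2}\le\epsilon,\qquad\Big\|A\Psi_m-\sum_l(\mu_{lm}-\mu_{l,m-1})b_{lm}\Big\|_*\le\epsilon. \tag{26}$$

We need a uniform bound for $\mu^{(m)}=\sum_l\mu_{lm}$. Test (26) with $\Psi_m$, and use $\int\mu_{lm}\le8\int\mu_l$ together with (23)–(25). This gives

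$$\langle A\Psi_m,\Psi_m\rangle\le C+\epsilon\|\Psi_m\|,$$

so $\|\Psi_m\|\le C$. By (3), (25), and (26),

$$\Big\|A\Psi_m-\sum_l(\mu_{lm}-\mu_{l,m-1})R_lt_l\Big\|_*\le\epsilon+C\epsilon\big(\|\mu^{(m)}\|_*+\|\mu^{(m-1)}\|_*\big). \tag{27}$$

The normal component of the sum on the left is $\mu^{(m)}-\mu^{(m-1)}$. For small $\epsilon$, absorption and induction on $m$ give $\|\mu^{(m)}\|_*\le C$. Thus the right-hand side of (27) is $O(\epsilon)$.

*Step 4: The exact pair.* Write $f_l=F(x_l)e_l$ with a tangent vector $e_l$ satisfying $|e_l|\le1$ and $e_l\cdot W_l=-|W_l|$. Define

$$U''=U'+\sum_{m=1}^3\Psi_m,\qquad T''=\sum_l\mu_{l3}\,(\nu+FR_le_l).$$

Since $\phi_{l1}\ge\phi_{l2}\ge\phi_{l3}\ge0$, summation by parts and the ordering of the $Z_{lm}$ show that $U''_\nu\ge0$. On $\operatorname{supp}\mu_{l3}$ we have $U''=R_lW_l$, which is tangential. Therefore $(U'',T'')\in\mathcal Z$.

Finally, sum (27) over $m$, and use (3) with $|F-F(x_l)|\le C\epsilon$ on $O_l$. We obtain

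$$\|(AU''-T'')-(AU'-T')\|_*\le C\epsilon.$$

As $\epsilon\to0$, it follows that $AU''-T''\to AU-T$ in $X^*$. The fields $U''$ are bounded in $X$ and converge to $U$ in $L^2$, hence weakly in $X$. ∎

### 3.3. Sharpness and Dense Solvability

**Theorem 3.1.** *Let $F$ be Lipschitz with $F(x_0)>F_c(x_0)$ at some $x_0\in\Gamma$. Then there are a load $q\in C^\infty(\bar\Gamma)^3$, loads $q_n\to q$ in $X^*$, and corresponding solutions $(U_n,T_n)$ of* (1) *which converge weakly to a pair outside $\mathcal Z$. No subsequence converges strongly.*

**Proof.** By (2), there is a covector $\xi$, constant in a chart, such that $g=G(\cdot,\xi)\nu$ satisfies $g_\nu<F|g_\tau|$ near $x_0$. There we put $f=-g_\nu g_\tau/|g_\tau|^2$. Then $|f|<F$, and $G(\cdot,\xi)(\nu+f)$ is tangential and nonzero.

Take a smooth $\chi\ge0$, not identically zero, supported in this neighborhood, and set

$$U=-\chi\,G(\cdot,\xi)(\nu+f),\qquad T=\chi(\nu+f),\qquad q=AU-T.$$

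Condition (15) holds with $W=0$, so $(U,T)$ is a relaxed pair. It does not belong to $\mathcal Z$, because $U_\tau\ne0$ and $|f|<F$ wherever $\chi>0$. The assertions follow from Proposition 3.3 and the closedness of $\mathcal Z$. ∎

**Theorem 3.2.** *Let $F\ge0$ be any Lipschitz function. For every $\ell\in H(\Omega_C)^*$ and every $\epsilon>0$ there is $q'\in X^*$ with $\|q'\|_*<\epsilon$ such that* (P) *has a solution for the load $v\mapsto\langle\ell,v\rangle+\langle q',[\![v]\!]\rangle$.*

**Proof.** Fix $0<\delta<1$. By Propositions 2.1 and 3.1, problem $(P_\gamma)$ with $\mathcal N=(1-\delta)\mathcal R$ has a solution $(U_\gamma,T_\gamma)$. We write

$$T_\gamma=(\nu+(1-\delta)f_\gamma)\lambda_\gamma,$$

where $f_\gamma\in\mathcal R(x,U_{\gamma\tau})$ outside a $\lambda_\gamma$-null set, and $f_\gamma=0$ on that set. The definition of $\mathcal R$ gives

$$\nu\cdot G\big(\nu+(1-\delta)f_\gamma\big)\ge\delta\,\nu\cdot G\nu.$$

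Thus Proposition 2.2 applies, and $U_\gamma$ converges strongly along a sequence $\gamma\to\infty$. By Proposition 2.1 the limit has a nonnegative normal component. Hence $U_{\gamma\nu}^-\to0$ strongly in $X_0$.

The fields

$$\tilde U=U_\gamma+U_{\gamma\nu}^-\,\nu,\qquad\tilde T=(\nu+f_\gamma)\lambda_\gamma$$

form a relaxed pair. By (3) and (6),

$$\|A\tilde U-\tilde T-q\|_*\le C\|U_{\gamma\nu}^-\|+C\delta\|q\|_*,$$

with $C$ independent of $\delta$ and $\gamma$. Choose first $\delta$ and then $\gamma$ so that this is less than $\epsilon/2$. Proposition 3.3 now provides $(U,T)\in\mathcal Z$ with $\|AU-T-q\|_*<\epsilon$. Take $q'=AU-T-q$. ∎

## 4. A CRACK PROBLEM WITHOUT SOLUTION

We now allow bounded Borel friction coefficients, as in Section 2.1.

**Theorem 4.1.** *Let $0\le F_0<F_*<F_1$. There are a homogeneous orthotropic body, a flat circular crack with $F_c\equiv F_*$, and a smooth volume force with the following properties.*

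(a) *Problem* (P) *has a solution for every Borel coefficient $F\ge0$ with $\sup F<F_*$.*

(b) *Problem* (P) *has no solution for a certain Borel coefficient taking only the values $F_0$ and $F_1$.*

**Proof.** *Step 1: The body.* Let $\Omega$ be the unit ball and $\Gamma_D=\partial\Omega$. Let $\Gamma$ be the disc of radius $\rho\le1/2$ about the origin in the plane $x_3=0$, with $\nu=e_3$. Put $\kappa=1/F_*$ and

$$\sigma=S\varepsilon S,\qquad S=\begin{pmatrix}1&0&-\kappa\\0&1&0\\-\kappa&0&1+\kappa^2\end{pmatrix}.$$

This law is positive definite, and it is orthotropic with respect to the eigenvectors of $S$.

Write $S=PP^\top$ with $P$ upper triangular with positive diagonal. The substitution $x=Py$, $\tilde u(y)=P^\top u(Py)$ preserves the plane of the crack. It leads to the isotropic law $\sigma=\varepsilon$, whose Poisson ratio is zero and whose symbol (7) is $\frac14|\xi|I$. Consequently

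$$B(\xi)=m(\xi)S,\qquad m(\xi)=\tfrac14P_{33}|P_0^\top\xi|,$$

where $P_0$ is the upper left $2\times2$ block of $P$. Since $S^{-1}e_3=(\kappa,0,1)^\top$, formula (2) gives $F_c=1/\kappa=F_*$.

The operator $L=m(D)$ is a multiple of $(-\Delta)^{1/2}$ in suitable linear coordinates. It is coercive on $X_0$ and satisfies

$$\langle Lz,z^-\rangle\le-\langle Lz^-,z^-\rangle. \tag{28}$$

In the whole space, the equilibrium field with jump $U$ is the double layer potential of $U$, and the reduced operator is exactly $SL$. Near $\partial\Omega$ this potential and its derivatives are bounded by $C\|U\|_{L^1}$. The field $\mathcal EU$ differs from it by a solution of the homogeneous equations in the uncracked ball. Interior estimates therefore give

$$A=SL+K,\qquad\|KU\|_{L^\infty}\le C\|U\|_{L^1}, \tag{29}$$

with $C$ independent of $\rho$.

*Step 2: The load.* Choose $p_0>0$ with $F_0(\kappa+p_0)<1$, and let $q=(1,0,-\kappa-p_0)^\top$. This load is produced by the volume force $-\operatorname{div}\sigma(u_0)$, where $u_0\in C_c^\infty(\Omega)^3$ is linear for $|x|\le3/4$ and has $\sigma(u_0)e_3=q$ there.

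Write $U=(w,v)$ and $T=(t,\lambda)$, with tangential parts $w$ and $t$. Put $\tilde q=q-KU$. Adding $\kappa$ times the first row of $SLU=T+\tilde q$ to the third, we see that $AU-T=q$ is equivalent to

$$L(w-\kappa ve_1)=t+b,\qquad Lv=\lambda+\kappa t_1-p, \tag{30}$$

where $b=\tilde q_\tau$ and $p=-\tilde q_3-\kappa\tilde q_1$.

Choose $\theta>0$ with $\kappa F_1>\sqrt{1+\theta^2}$. Then choose $\epsilon>0$ so small that $|\tilde q-q|\le\epsilon$ implies

$$p\ge p_0/2,\qquad|b_2|\le\theta b_1,\qquad|\tilde q_\tau|>F_0|\tilde q_3|. \tag{31}$$

The coercivity constants of $A$ and $L$ are uniform in $\rho\le1/2$, because the spaces $X$ are nested. Hence any solution of (1), for any friction coefficient, satisfies $\|U\|\le C$, and so $\|U\|_{L^1}\le C\rho$. By (29), for small $\rho$ all solutions satisfy (31) almost everywhere on $\Gamma$.

*Step 3: Proof of* (a). We look for a solution with $v=0$. For $w\in L^2(\Gamma)^2$, define $b$ and $p$ as above, but with $\tilde q$ replaced by the pointwise projection of $q-K(w,0)$ onto the closed ball of radius $\epsilon$ about $q$. Consider the measurable selections

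$$t(x)\in\Big\{\frac{p(x)f}{1+\kappa f_1}:\ f\in\mathcal C(x,w(x))\Big\}.$$

Since $\kappa\sup F<1$, these sets are uniformly bounded. Each is a point or a filled ellipse, and for fixed $x$ they depend upper semicontinuously on $(p,w)$. The set-valued map $w\mapsto L^{-1}(t+b)$ thus has convex values, closed graph, and precompact range in $L^2$. By the Kakutani–Fan theorem [16] it has a fixed point.

From $t\cdot w\le0$ we obtain $\|w\|_{L^1}\le C\rho$, with $C$ independent of $F$. For small $\rho$ the projection is therefore inactive. With $\lambda=p-\kappa t_1=p/(1+\kappa f_1)>0$, both (4) and (30) hold. This proves (a). We now fix $\rho$.

*Step 4: Proof of* (b). Let

$$E=\bigcup_{k\ge k_0}\{x\in\mathbb R^2:\operatorname{dist}(x_1,4^{-k}\mathbb Z)<8^{-k}\},$$

with $k_0$ so large that $\Gamma\setminus E$ has positive area. Put $F=F_1$ on $\Gamma\cap E$ and $F=F_0$ on $\Gamma\setminus E$. Suppose that a solution exists, and write $t=f\lambda$ as in (4).

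Test the second equation of (30) with $v\ge0$. Since $v=0$ holds $\lambda$-a.e., we get $\langle Lv,v\rangle=-\int pv\le0$. Hence $v=0$, and

$$Lw=f\lambda+b,\qquad(1+\kappa f_1)\lambda=p\,dx. \tag{32}$$

Let $d=(\theta,\pm1)$ and $z=d\cdot w$. On $\{z<0\}$ the Coulomb law gives $d\cdot f=-Fz/|w|\ge0$, $\lambda$-a.e. Also $d\cdot b\ge0$ by (31). Thus $\langle Lz,z^-\rangle\ge0$, and (28) gives $z\ge0$. Using both signs, we conclude that $|w_2|\le\theta w_1$.

On the set $N=\Gamma\cap E\cap\{w\ne0\}$ we therefore have, $\lambda$-a.e.,

$$1+\kappa f_1=1-\kappa F_1\frac{w_1}{|w|}\le1-\frac{\kappa F_1}{\sqrt{1+\theta^2}}<0.$$

By (32), $\int_Np\,dx\le0$, so $N$ has zero area. That is, $w$, extended by zero to $\mathbb R^2$, vanishes almost everywhere on $E$.

Let $Q$ be a square of the grid of mesh size $h=4^{-k}$, where $k\ge k_0$. Then $|E\cap Q|\ge2^{-k}h^2$, and

$$|E\cap Q|\int_Q|w|^2\le\int_Q\int_Q|w(x)-w(y)|^2\,dx\,dy\le Ch^3[w]_Q^2.$$

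Summing over $Q$ gives $\|w\|_{L^2}^2\le C2^{-k}[w]^2_{\mathbb R^2}$. Letting $k\to\infty$, we find $w=0$.

Hence $U=0$ and $T=-q$. The last inequality in (31) now contradicts the bound $|t|\le F_0\lambda$ on $\Gamma\setminus E$. ∎

The proof of (b) allows the pressure to be a singular measure. It is also unaffected by changing $F$ on a set of zero area, so the nonexistence does not depend on the choice of a bounded nonnegative Borel representative of $F\in L^\infty(\Gamma)$.

## References

1. A. M. Khludnev and V. A. Kovtunenko, Analysis of cracks in solids, WIT Press, Southampton, 2000.
2. M. Hintermüller, V. A. Kovtunenko, and K. Kunisch, Generalized Newton methods for crack problems with nonpenetration condition, Numer Methods Partial Differential Eq 21 (2005), 586–610.
3. G. Duvaut and J.-L. Lions, Inequalities in mechanics and physics, Springer, Berlin, 1976.
4. J. Nečas, J. Jarušek, and J. Haslinger, On the solution of the variational inequality to the Signorini problem with small friction, Boll Un Mat Ital B (5) 17 (1980), 796–811.
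5. C. Eck, J. Jarušek, and M. Krbec, Unilateral contact problems: variational methods and existence theorems, Chapman & Hall/CRC, Boca Raton, 2005.
6. V. A. Kovtunenko, Crack in a solid under Coulomb friction law, Appl Math 45 (2000), 265–290.
7. P. Ballard and F. Iurlano, Existence results for the time-incremental elastic contact problem with Coulomb friction in 2D, arXiv:2303.16298.
8. A. Klarbring, Examples of non-uniqueness and non-existence of solutions to quasistatic contact problems with friction, Ing Arch 60 (1990), 529–541.
9. J. R. Willis, Hertzian contact of anisotropic bodies, J Mech Phys Solids 14 (1966), 163–176.
10. D. M. Barnett and J. Lothe, Line force loadings on anisotropic half-spaces and wedges, Phys Norv 8 (1975), 13–22.
11. D. Cioranescu and F. Murat, A strange term coming from nowhere, in Topics in the mathematical modelling of composite materials, Birkhäuser, Boston, 1997, pp. 45–93.
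12. L. Tartar, The general theory of homogenization, Springer, Berlin, 2009.
13. M. Fukushima, Y. Oshima, and M. Takeda, Dirichlet forms and symmetric Markov processes, 2nd ed., de Gruyter, Berlin, 2011.
14. L. Hörmander, The analysis of linear partial differential operators III, Springer, Berlin, 1985.
15. K. Tanuma, Stroh formalism and Rayleigh waves, J Elasticity 89 (2007), 5–154.
16. A. Granas and J. Dugundji, Fixed point theory, Springer, New York, 2003.
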